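# Regression Systems under Data Combination: Minimax Estimation of the Sharp Identified Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a linear regression of $d$ outcomes on $p$ regressors, when outcomes and regressors come from two unlinked samples of size $n$. The sharp identified set is defined by the convex order on $\mathbb R^d$, for which general error bounds require $n$ to be exponential in $d$. Suppose that $p$ is fixed, the regressors are bounded, and the outcomes are sub-Gaussian with enough tail mass in every direction. We show that an unregularized estimator, computed by linear programming, converges to the sharp set in Hausdorff distance at the rate $(d/n)^{\min\{1/2,\,2/(p+2)\}}$. This rate is minimax for $(\log n)^2\le d\le n$. For fixed $d\ge 2p+1$, the minimax rate is $n^{-\min\{1/2,\,2/\kappa\}}$, with $\kappa=p+2-2p/(d-1)$. All rates hold up to logarithmic factors. We also construct confidence regions that are asymptotically valid, uniformly over the model.

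## 1 Introduction

This paper asks how precisely one can learn the identified set of the system
$$E(Y|X)=b^*+B^*X,\qquad Y\in\mathbb R^d,\quad X\in\mathbb R^p, \tag{1}$$
when $Y$ and $X$ are never observed together. An example is a system of Engel curves, with many expenditure categories recorded in one survey and income in another.

D'Haultfœuille, Gaillac and Maurel (2022, hereafter DGM) solve the identification problem for $d=1$. They express the radial function of the identified set through quantiles, and base inference on a trimmed outer set. Applying their method equation by equation ignores the dependence between outcomes, which is observed and can be very informative. Applying it to every linear combination of the outcomes is not sharp either, because scalar projections do not determine the convex order when $d\ge2$ (see Guéant, 2026, who builds on an example of Pinelis).

The sharp set involves one moment inequality for each convex function on $\mathbb R^d$. A uniform bound over these functions gives an error of order $n^{-2/d}$ for $d>4$. This suggests that sharp bounds are out of reach beyond a few outcomes.

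We first show that this is not so. We keep $p$ fixed, and assume that $X$ is bounded and that $Y$ is sub-Gaussian with enough tail mass in each direction. Up to logarithms, the plug-in estimator of the sharp set then has error
$$(d/n)^{\min\{1/2,\ 2/(p+2)\}}. \tag{2}$$
It is thus consistent once $n/d$ exceeds a power of $\log n$. With one or two regressors, (2) is the rate $\sqrt{d/n}$ of least squares on linked data. The estimator has no tuning parameter, and each coefficient bound is the value of one linear program.

We then prove that no estimator improves on (2) by more than logarithms when $(\log n)^2\le d\le n$. When $d\ge2p+1$ is fixed, the minimax exponent is obtained by replacing $p+2$ with
$$\kappa(p,d)=p+2-\frac{2p}{d-1}. \tag{3}$$
Our bounds determine the exponent for all fixed $d>p$, except when $p\ge4$ and $p+2\le d\le2p$. In that range we only locate the effective dimension between $p$ and $\kappa(p,d)<p+1$.

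Finally, we build confidence regions from a two-sample $t$-test. Their asymptotic coverage is uniform, and they reject bounded alternatives at the distance (2), up to logarithms.

### Related literatures

Bounds on regressions from unlinked samples go back at least to Cross and Manski (2002). See Ridder and Moffitt (2007) and Galichon and Henry (2026) for surveys. Pacini (2019) and D'Haultfœuille, Gaillac and Maurel (2024) study best linear predictors, and Fan, Park, Pass and Shi (2025) study unconditional moment models. These problems lead to ordinary optimal transport. The conditional restriction (1) leads instead to weak transport, in the sense of Gozlan, Roberto, Samson and Tetali (2017).

Kim, Kim, Ruan and Warren (2024) test the multivariate convex order. Their rates are of order $n^{-1/d}$ for full-dimensional distributions. For ordinary transport with smooth costs, Hundrieser, Staudt and Munk (2022) show that the marginal of lower dimension governs the rate, which here would give the exponent $\min\{1/2,2/p\}$. Our results show that this principle of lower complexity adaptation fails for the convex order when $p\ge3$ and $d$ is large. They also show that the loss never exceeds two dimensions.

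Several of our tools are known. The approximation of convex functions by few tangents is due to Dudley (1974). Moment-matching priors come from Lepski, Nemirovski and Spokoiny (1999), and were used for transport distances by Niles-Weed and Rigollet (2022). Hiding a non-Gaussian direction in a Gaussian vector follows Diakonikolas, Kane and Stewart (2017). Evaluating an estimated dual solution on held-out data follows Ji, Lei and Spector (2023). What is new is a chaining argument whose increments are controlled by optimality, and the constructions showing that it is tight.

### Organization of the paper

Section 2 describes the identified set. Section 3 gives the convergence rates, the lower bounds and the confidence regions. Section 4 concludes, and the Appendix contains the proofs.

## 2 Identification

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Distances between matrices, including the Hausdorff distance $d_H$, use the latter. For a random vector $A$, let $A_0=A-E(A)$. We write $A\preceq A'$ if $E\phi(A)\le E\phi(A')$ for all convex $\phi$. The set of convex, 1-Lipschitz functions on $\mathbb R^d$ is denoted by $\mathcal L$.

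### 2.1 Characterization of the identified set

**Assumption 1.** $X$ and $Y$ have finite second moments, $V(X)$ is nonsingular, and (1) holds.

The identified set $\mathcal B$ consists of the matrices $B$ such that $E(Y_0|X)=BX_0$ under some coupling of the two marginal distributions. The intercept is then $E(Y)-BE(X)$. As in DGM, the characterization rests on Strassen's theorem.

**Proposition 1.** *Under Assumption 1, $\mathcal B=\{B: BX_0\preceq Y_0\}$. This set is convex, compact and contains $0$. For every $B\in\mathcal B$, $V(Y)-BV(X)B'$ is positive semidefinite.*

### 2.2 Identifying power of additional outcomes

With one outcome and no further restriction, the sign of a coefficient is never identified. In a system, knowledge about one equation carries over to the others.

For instance, let $p=1$ and $d=2$, and suppose that $Y_2$ is an unbiased proxy for $X$, so that $B^*=(\beta^*,1)'$. The proxy error may be correlated with $Y_1$. If $V(Y)=(\sigma_{ij})$ is nonsingular, the variance restriction in Proposition 1 alone gives
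$$\Big(\beta^*-\frac{\sigma_{12}}{\sigma_{22}}\Big)^2\le\Big(\frac1{V(X)}-\frac1{\sigma_{22}}\Big)\Big(\sigma_{11}-\frac{\sigma_{12}^2}{\sigma_{22}}\Big).$$
This interval can exclude zero, and it shrinks to a point as the proxy becomes accurate. The set $\mathcal B$ uses all such information, from any number of outcomes.

## 3 Estimation and inference

### 3.1 Estimation of the sharp set

**Assumption 2.** We observe two independent i.i.d. samples, $(Y_i)_{i\le n}$ and $(X_j)_{j\le n}$.

Let $\widehat{\mathcal B}$ be the set obtained from the two empirical distributions. Thus $B\in\widehat{\mathcal B}$ if and only if some doubly stochastic matrix $\Pi$ satisfies
$$\sum_{i}\Pi_{ji}(Y_i-\overline Y)=B(X_j-\overline X),\qquad j=1,\dots,n.$$
These constraints are linear in $(\Pi,B)$. Maximizing a coefficient over $\widehat{\mathcal B}$ is therefore a linear program.

**Assumption 3.** For constants $M\ge1$ and $c>0$:

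1. $|X_0|\le M$ almost surely, and the eigenvalues of $V(X)$ are at least $M^{-2}$;
2. $E\exp(u'Y_0)\le\exp(M^2|u|^2/2)$ for all $u\in\mathbb R^d$;
3. $P(u'Y_0>6M^3)\ge c$ for all unit vectors $u$.

The first two conditions imply $\|B\|\le M^2$ on $\mathcal B$. The third requires the outcomes to reach beyond all candidate fitted values. The assumption parallels the case of bounded regressors and unbounded errors, in which DGM show that a small enough trimming is harmless. No density is required. For a given distribution of $X$ satisfying the first condition, the assumption holds with constants free of $d$ if $\|B^*\|$ is bounded and the error is Gaussian, independent of $X$, with variance eigenvalues bounded away from zero and infinity.

**Theorem 1.** *Suppose that Assumptions 1–3 hold and $n\ge\max(d,3)$. Consider either of the following cases:*

*(a) $\kappa=p+2$;*

*(b) $d>p$ and $\kappa=\kappa(p,d)$, as in (3).*

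*Let $r_n=(d/n)^{\min\{1/2,2/\kappa\}}$. There is a constant $C$, depending only on $(p,M,c)$ in case (a) and also on $d$ in case (b), with the following property. If $\delta_n:=C(\log n)^Cr_n<1/2$, then with probability at least $1-C/n$,*
$$(1-\delta_n)\mathcal B\subset\widehat{\mathcal B}\quad\text{and}\quad(1-\delta_n)\widehat{\mathcal B}\subset\mathcal B. \tag{4}$$
*On this event, $d_H(\widehat{\mathcal B},\mathcal B)\le2M^2\delta_n$.*

By (4), the radial function of the sharp set is estimated with a small relative error in all directions at once.

Here is the idea of the proof. Consider the function $\phi\in\mathcal L$ that most violates $E\phi(BX_0)\le E\phi(Y_0)$. On the $p$-dimensional range of $BX_0$, about $\varepsilon^{-p/2}$ of its tangents reproduce it within $\varepsilon$. Dropping the other tangents may change $\phi$ substantially elsewhere. But it cannot lower $E\phi(Y_0)$ by more than $\varepsilon$, since otherwise $\phi$ would not be optimal.

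The change is nonnegative, so its variance is at most of order $\varepsilon$, up to logarithms. Approximations at this scale have about $d\varepsilon^{-p/2}$ parameters. Their increments therefore have sampling error $(d\varepsilon^{1-p/2}/n)^{1/2}$, and summing over scales gives (2). When $d$ is fixed, the same number of tangents also approximates the relevant function uniformly within $\varepsilon^{p/(d-1)}$. This reduces the variance and gives (3).

### 3.2 Optimality of the rates

Define the minimax risk
$$\mathcal R(n,d)=\inf_{\widetilde{\mathcal B}}\ \sup\ E\min\{1,d_H(\widetilde{\mathcal B},\mathcal B)\}.$$
The infimum is over all estimators, and the supremum is over all distributions satisfying Assumptions 1 and 3.

**Theorem 2.** *Fix $p$. Let $M$ be large enough given $p$, and $c$ small enough given $(p,M)$. Under Assumption 2, the following hold for some constant $C$ and all large $n$.*

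*(a) Uniformly over $(\log n)^2\le d\le n$,*
$$\mathcal R(n,d)\ge(\log n)^{-C}(d/n)^{\min\{1/2,\,2/(p+2)\}}.$$

*(b) For fixed $d\ge2p+1$,*
$$\mathcal R(n,d)\ge(\log n)^{-C}n^{-\min\{1/2,\,2/\kappa(p,d)\}}.$$
*For fixed $d$ with $p<d\le2p$, the same bound holds with $p$ in place of $\kappa(p,d)$.*

Note that $\kappa(p,p+1)=p$, and that $\kappa(p,d)<4$ if $p\le3$ and $p<d\le2p$. Theorems 1 and 2 thus match in all the cases announced in the introduction. With three regressors, the minimax exponent is $1/2$ for $4\le d\le7$. It equals $14/29$ for $d=8$ and decreases to $2/5$ as $d$ grows.

To prove the theorem, we divide the population into about $\varepsilon^{-p/2}$ groups. Whether a given matrix belongs to $\mathcal B$ depends on the dispersion of a few outlying observations in each group. In case (a), these make up a fraction $\varepsilon$ of the group, and their dispersion can be deficient in one hidden direction. The deficiency cannot be detected unless each group has nearly $d$ outliers, that is, unless $n\varepsilon^{1+p/2}$ is nearly $d$.

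### 3.3 Confidence regions

In this subsection each sample has $2n$ observations and is split in half. Let
$$\Theta=\{(E(Y)-BE(X),B):B\in\mathcal B\}$$
be the identified set of $(b^*,B^*)$. We test a candidate $(b,B)$ in three steps.

1. On the first halves, choose affine functions $\ell_j(y)=t_j+g_j'y$, with $|g_j|\le1$, to maximize
$$\frac1n\sum_j\ell_j(b+BX_j)-\frac1n\sum_i\max_j\ell_j(Y_i).$$
This is a second-order cone program.
2. Select a maximal set $J$ of indices such that the points $X_j+B'g_j$, $j\in J$, are more than $\sqrt{r_n}$ apart. Let $\widetilde\phi=\max_{j\in J}\ell_j$.
3. On the second halves, let $T$ be the mean of $\widetilde\phi(b+BX_j)$ minus the mean of $\widetilde\phi(Y_i)$. Let $\widehat\sigma^2$ be the sum of the two sample variances.

The region $\mathrm{CR}_{1-\alpha}$ collects the candidates such that $\sqrt n\,T\le z_{1-\alpha}\max(\widehat\sigma,1/\log n)$, where $z_{1-\alpha}$ is the standard normal quantile.

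**Theorem 3.** *Fix $\alpha\in(0,1/2)$ and $(p,M,c)$. The following hold uniformly over distributions satisfying Assumptions 1 and 3. In case (a) of Theorem 1, they also hold uniformly over $d\le n$. In case (b), $d$ is fixed.*

1. *$\inf_{(b,B)\in\Theta}P((b,B)\in\mathrm{CR}_{1-\alpha})\ge1-\alpha-o(1)$.*
2. *Write $a=b+BE(X)-E(Y)$. For some constant $C$, $P((b,B)\in\mathrm{CR}_{1-\alpha})\to0$ uniformly over candidates with $|a|\le M$, $\|B\|\le2M^2$ and $|a|+\mathrm{dist}(B,\mathcal B)\ge C(\log n)^Cr_n$.*

### 3.4 Discrete and common regressors

Discrete regressors do not affect the exponent in Theorem 1.

**Corollary 1.** *Suppose that the support of $X$ lies in a fixed finite number of affine subspaces of dimension $s\ge1$. Then Theorem 1 holds with $s$ in place of $p$ in cases (a) and (b). The constant also depends on the number of subspaces.*

One can also add to (1) an unrestricted function of a finitely supported regressor observed in both samples. Couplings can be chosen separately for each of its values, so the identified set is the intersection of the corresponding sets. Inclusions of the form (4) are preserved under intersection.

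## 4 Conclusion

With a fixed number of bounded regressors, and under our tail conditions, the sharp identified set of a regression system can be learned from unlinked samples whose size is nearly linear in the number of outcomes. The plug-in estimator is minimax up to logarithms in the regimes described above.

We have not determined the exponent for fixed $p\ge4$ and $p+2\le d\le2p$, nor tried to optimize it for $d\le p$. The logarithmic factors, unbounded regressors and continuous common regressors are also left open.

## Appendix: Proofs

### A.1 Notation

Let $L=\log n$. We write $x\lesssim y$ if $x\le CL^Cy$, where $C$ depends on $(p,M,c)$, and on $d$ only when $d$ is fixed. The symbol $\asymp$ denotes equality up to constants, without logarithms. We may take $n$ large, since Theorem 1 is vacuous for small $n$ once $C$ is large.

We write $\lambda f=\int f\,d\lambda$. The laws of $X_0$ and $Y_0$ are $\mu$ and $\nu$. The empirical measures of the $X_j-E(X)$ and $Y_i-E(Y)$ are $\mu_n$ and $\nu_n$. The closed ball of radius $R$ centered at the origin is $\mathbb B(R)$. A tangent of a convex function at a point is an affine minorant that equals the function at that point.

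### A.2 Proposition 1

If $B\in\mathcal B$, Jensen's inequality gives $BX_0\preceq Y_0$. Conversely, let $BX_0\preceq Y_0$. By Theorem 8 of Strassen (1965), some Markov kernel $K$ maps the law of $BX_0$ to that of $Y_0$, with $K(z,\cdot)$ having mean $z$. Drawing $Y_0$ from $K(BX_0,\cdot)$ given $X$ shows that $B\in\mathcal B$.

The map $B\mapsto E\phi(BX_0)$ is convex and, by Fatou's lemma, lower semicontinuous. So $\mathcal B$ is convex and closed, and it contains $0$ by Jensen's inequality. These arguments also apply to $\widehat{\mathcal B}$. Taking $\phi(y)=(u'y)^2$ gives the variance restriction, and hence boundedness. ∎

### A.3 Theorem 1

#### Step 1: approximation by few tangents

**Lemma 1.** *Let $\phi\in\mathcal L$, let $A(x)=a+Bx$ with $\|B\|\le R$, and let $S\subset\mathbb R^q$ be a nonempty subset of a ball of radius $R$. For each $x\in S$, choose a tangent $\ell_x$ of $\phi$ at $A(x)$, with slope $g_x$. Let $J\subset S$ be maximal such that the points $x+B'g_x$, $x\in J$, are more than $\sqrt\varepsilon$ apart. Then $|J|\le(1+4R/\sqrt\varepsilon)^q$, and $\phi-\max_{x\in J}\ell_x\le\varepsilon$ on $A(S)$.*

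We call $\max_{x\in J}\ell_x$ an *$\varepsilon$-pruning* of $\phi$ on $S$. It lies below $\phi$ everywhere.

*Proof.* The points $x+B'g_x$ lie in a ball of radius $2R$, so a volume comparison bounds $|J|$. Given $z\in S$, maximality provides $x\in J$ such that $|v_1+v_2|^2\le\varepsilon$, where $v_1=z-x$ and $v_2=B'(g_z-g_x)$. Since $\ell_z(A(x))\le\ell_x(A(x))$,
$$\phi(A(z))-\ell_x(A(z))\le v_1'v_2\le|v_1+v_2|^2/4\le\varepsilon.\qquad∎$$

**Lemma 2.** *Fix $d\ge2$ and an affine hyperplane $H$. Let $\phi\in\mathcal L$ be a maximum of finitely many affine pieces, each equal to $\phi$ at some point of $H\cap\mathbb B(L)$. For $1/n\le t\le1$, one can select $\lesssim t^{-(d-1)/2}$ pieces whose maximum is within $3t$ of $\phi$ on $\mathbb B(L)$.*

*Proof.* Consider $H$ and the parallel hyperplanes at distances $2^jt\le2L$ from it, for integers $j\ge0$. On the intersection of each with $\mathbb B(2L)$, apply Lemma 1 with $q=d-1$ and $\varepsilon=t$, choosing the tangents among the pieces. This selects $\lesssim t^{-(d-1)/2}$ pieces in total.

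Let $y\in\mathbb B(L)$. If $y$ is within $t$ of $H$, project it on $H$ and use the Lipschitz property. Otherwise, let $\ell$ be a piece active at $y$. It is also active at some $x\in H\cap\mathbb B(L)$, so $\phi=\ell$ on the segment $[x,y]$. This segment meets one of our hyperplanes at $z=(1-\theta)x+\theta y$, with $\theta\ge1/2$. Some selected piece $\ell^*$ satisfies $(\ell-\ell^*)(z)\le t$. As $\ell-\ell^*$ is affine and nonnegative at $x$, we get $(\ell-\ell^*)(y)\le2t$. ∎

#### Step 2: concentration

Let $\mathcal F_N$ be the set of differences $f_1-f_2$, where each $f_i$ is a maximum of at most $N$ functions $t+g'y$ with $|g|\le1$ and $|t|\le L$.

**Lemma 3.** *With probability at least $1-C/n$, the following hold for all $N\le n^2$, $f\in\mathcal F_N$ and $\lambda\in\{\nu,\nu_n\}$.*

1. *$|(\nu_n-\nu)f|\lesssim(\lambda|f|\,Nd/n)^{1/2}+Nd/n$.*
2. *If $d$ is fixed and $|f|\le t$ on $\mathbb B(L)$, then $|(\nu_n-\nu)f|\lesssim(t\,\lambda|f|\,N/n)^{1/2}+tN/n+1/n$.*
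3. *$|\overline X-E(X)|$, $|\overline Y-E(Y)|$ and the supremum of $|\nu_n-\nu|$ over open half-spaces are all $\lesssim\sqrt{d/n}$.*
4. *$|(\mu_n-\mu)\psi|\lesssim n^{-\min\{1/2,2/p\}}$ for all convex, $2M^2$-Lipschitz functions $\psi$ on $\mathbb R^p$.*

*Proof.* We use the relative Vapnik–Chervonenkis inequalities (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1). For a class of sets $G$ with growth function $\mathbb S$, they imply that with probability at least $1-2\eta$,
$$\sup_G\big|\sqrt{\nu_n(G)}-\sqrt{\nu(G)}\big|^2\le\frac4n\big[\log\mathbb S(2n)+\log(4/\eta)\big].$$

Consider the sets $\{f>\tau\}$, with $f\in\mathcal F_N$ and $\tau\in\mathbb R$. Absorb $\tau$ in the intercepts. Membership of a point is then determined by the signs of $N^2$ linear forms in the $2N(d+1)$ coefficients. Sauer's lemma gives $\mathbb S(2n)\le(2nN^2+1)^{2N(d+1)}$. Take $\eta=n^{-3}$ and a union bound over $N$. With $\gamma=CNdL/n$, all these sets satisfy
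$$|\nu_n(G)-\nu(G)|\le2\sqrt{\gamma\lambda(G)}+\gamma.$$
This covers half-spaces. Let $[f]_t$ denote $f$ clipped to $[-t,t]$. Integrating over $\tau\in(0,t)$ for $f$ and $-f$, and using the Cauchy–Schwarz inequality, we obtain
$$|(\nu_n-\nu)[f]_t|\le4\sqrt{\gamma t\,\lambda|f|}+2t\gamma. \tag{5}$$

We now control the clipped part. For a set $I$ of $k$ indices, let $\Sigma_I=\sum_{i\in I}(Y_i-E(Y))$. A $1/2$-net of the sphere gives
$$P(|\Sigma_I|>2M\sqrt{2kx})\le5^de^{-x}.$$
With $k=n$ and $x=2d+L$, this bounds $|\overline Y-E(Y)|$. The same argument applies to $\overline X$, so Point 3 holds. With $x=2d+3kL$ and a union bound over $I$, we get, with probability at least $1-1/n$,
$$|\Sigma_I|\le4M\sqrt{kd}+5Mk\sqrt L\le2Md+kL\quad\text{for all }I. \tag{6}$$

Choosing for $I$ the observations with $g'y>L$ shows that $\nu_n(g'y-L)_+\le2Md/n$ for all $|g|\le1$. Also $\nu(g'y-L)_+\le1/n$. Since
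$$|f-[f]_{4L}|\le2\sum_g(|g'y|-L)_+,$$
where the sum runs over the at most $2N$ slopes of $f$, Point 1 follows from (5).

If $d$ is fixed, the first inequality in (6) with $k=1$ places all centered observations in $\mathbb B(L)$. Outside this ball $|f|\le4|y|$, and $E[|Y_0|1\{|Y_0|>L\}]\lesssim1/n$. So (5) gives Point 2.

In Point 4 we may assume $\psi(0)=0$. These functions have sup-norm $\varepsilon$-entropy $O(\varepsilon^{-p/2})$ on $\mathbb B(M)$ (Bronshtein, 1976). Dudley's entropy bound and the bounded differences inequality give the result. ∎

#### Step 3: chaining

For $A(x)=a+Bx$, define
$$W(\phi)=\mu(\phi\circ A)-\nu\phi,\qquad D(a,B)=\max_{\phi\in\mathcal L}W(\phi).$$
Define $W_n$ and $D_n$ in the same way from $(\mu_n,\nu_n)$. We may impose $\phi(0)=0$, so the maxima exist by the Arzelà–Ascoli and dominated convergence theorems.

**Lemma 4.** *On the event of Lemma 3, uniformly over $|a|\le M$ and $\|B\|\le2M^2$, we have $|D_n(a,B)-D(a,B)|\lesssim r_n$. Moreover, if $\widetilde\phi$ is an $r_n$-pruning of a maximizer of $W_n$ on the support of $\mu_n$, then $D(a,B)-W(\widetilde\phi)\lesssim r_n$.*

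*Proof.* Let $(m,\lambda,U)$ be either $(\mu,\nu,W)$ or $(\mu_n,\nu_n,W_n)$. Let $\phi$ maximize $U$, with $\phi(0)=0$, and let $\widetilde\phi$ be an $r_n$-pruning of $\phi$ on the support $S$ of $m$. Then
$$U(\widetilde\phi)\ge\max_{\mathcal L}U-r_n. \tag{7}$$
Both claims follow if $|W_n(\widetilde\phi)-W(\widetilde\phi)|\lesssim r_n$ for both choices. Since $\kappa\ge p$, Point 4 of Lemma 3 handles the term in $\mu_n-\mu$. It remains to bound $(\nu_n-\nu)\widetilde\phi$.

The pieces of $\widetilde\phi$ are tangent at points of $\mathbb B(3M^3)$, so their intercepts are at most $6M^3\le L$ in absolute value. Let $\rho=0$ in case (a) and $\rho=p/(d-1)$ in case (b). Thus $\kappa=p+2-2\rho$. Put $\varepsilon_k=2^kr_n$ for $0\le k\le K$, where $\varepsilon_K\in(1/2,1]$.

Let $\phi_0=\widetilde\phi$. For $k\ge1$, let $\phi_k$ be an $\varepsilon_k$-pruning of $\widetilde\phi$ on $S$, made of pieces of $\widetilde\phi$. In case (b), add to it the pieces given by Lemma 2 with $t=\varepsilon_k^\rho$. That lemma applies because $A(\mathbb R^p)$ lies in a hyperplane. In both cases, $\phi_k\le\widetilde\phi$ and $\phi_k$ has $\lesssim\varepsilon_k^{-p/2}$ pieces. Since $r_n^{-p/2}\le n$, this number is below $n^2$.

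By (7),
$$\lambda(\widetilde\phi-\phi_k)=U(\phi_k)-U(\widetilde\phi)+m\big((\widetilde\phi-\phi_k)\circ A\big)\le r_n+\varepsilon_k\le2\varepsilon_k.$$
The integrand on the left is nonnegative. Hence $f_k=\phi_k-\phi_{k-1}$ satisfies $\lambda|f_k|\le3\varepsilon_k$. In case (b), we also have $|f_k|\le3\varepsilon_k^\rho$ on $\mathbb B(L)$. Point 1 of Lemma 3 in case (a), and Point 2 in case (b), now give
$$|(\nu_n-\nu)f_k|\lesssim\varepsilon_k(\sqrt{z_k}+z_k)+1/n,\qquad z_k=(d/n)\,\varepsilon_k^{-\kappa/2}.$$

Since $d/n=r_n^{\max(2,\kappa/2)}$ and $r_n\le\varepsilon_k\le1$, we have $z_k\le(r_n/\varepsilon_k)^2$. Each of the $K=O(L)$ increments thus contributes $\lesssim r_n$. Finally, $\phi_K$ has $\lesssim1$ pieces, so $\nu|\phi_K|\lesssim1$. Point 1 of Lemma 3 gives $|(\nu_n-\nu)\phi_K|\lesssim\sqrt{d/n}\le r_n$. ∎

#### Step 4: from the criterion to the set

**Lemma 5.** *Let $Z$ and $Z^*$ be centered random vectors with $|Z|\le R$ and $P(u'Z^*\ge R+1)\ge c/2$ for all unit vectors $u$. Let $\delta\in(0,1)$. If $E\phi(Z)-E\phi(Z^*)\le c\delta/2$ for all $\phi\in\mathcal L$, then $(1-\delta)Z\preceq Z^*$.*

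*Proof.* Let $\psi$ be convex. After subtracting an affine function, we have $\psi\ge0=\psi(0)$. Let $\phi$ be the supremum of all tangents of $\psi$ at points of $\mathbb B(R)$. Then $0\le\phi\le\psi$, with $\phi=\psi$ on that ball.

By compactness, one of these tangents has a slope $g$ of maximal norm. So $\phi$ is $|g|$-Lipschitz, and $\phi(y)\ge g'y-R|g|$. The latter implies $E\phi(Z^*)\ge c|g|/2$. The hypothesis then gives $E\phi(Z)\le(1+\delta)E\phi(Z^*)$. Therefore
$$E\psi((1-\delta)Z)\le(1-\delta)E\phi(Z)\le E\psi(Z^*).\qquad∎$$

Let $\widehat D(B)$ be the analogue of $D(0,B)$ for the empirical distributions centered at their sample means. By Lemma 4 and Point 3 of Lemma 3, we can choose the constant in $\delta_n$ so that
$$|\widehat D(B)-D(0,B)|\le c\delta_n/2\quad\text{whenever }\|B\|\le2M^2.$$
If this constant is large enough, $\delta_n<1/2$ also implies that $|\overline Y-E(Y)|\le1$ and that $\nu_n(u'y>6M^3)\ge c/2$ for all unit $u$. Lemma 5 thus applies with $R=4M^3$, both in the population and in the centered samples.

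If $B\in\mathcal B$, then $\|B\|\le M^2$ and $D(0,B)=0$, so $(1-\delta_n)B\in\widehat{\mathcal B}$. If $B\in\widehat{\mathcal B}$ and $\|B\|\le2M^2$, then similarly $(1-\delta_n)B\in\mathcal B$, which forces $\|B\|<2M^2$. As $\widehat{\mathcal B}$ is convex and contains $0$, it has no element of larger norm. This proves (4). ∎

### A.4 Corollary 1

Apply Lemma 1 with $q=s$ on each subspace, and pool the selected pieces. In case (b), apply Lemma 2 to the maximum of the pieces coming from each subspace, and pool again. In Point 4 of Lemma 3, the entropy on the union of the subspaces is $O(\varepsilon^{-s/2})$. The rest of the proof is unchanged. ∎

### A.5 Theorem 2

Symbols introduced in this subsection are local to it. Let $G$ be a standard normal variable, $\beta=E|G|$, and $\iota$ the first basis vector of $\mathbb R^p$. Any pair of marginals satisfying Assumption 3 is admissible, since the independent coupling satisfies (1).

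We use the standard bound $P(|u'v|>1/2)\le2e^{-k/8}$, for a unit vector $u$ and $v$ uniform on the sphere of $\mathbb R^k$. It implies that for large $k$, there are at least $e^{k/20}$ unit vectors whose pairwise inner products lie in $[-1/2,1/2]$.

#### Step 1: the bound $\sqrt{d/n}$

Let $X$ be uniform on $\{-1,1\}^p$ and $Y\sim\mathcal N(0,I+\tau vv')$, with $|v|=1$ and $0\le\tau\le1$. For a unit vector $u$,
$$\max_{B\in\mathcal B}u'B\iota=E|u'Y|=\beta\sqrt{1+\tau(u'v)^2}.$$
Indeed, $u'B\iota=E[(\iota'X)(u'Y)]$. The bound is attained by setting $\iota'X=\mathrm{sign}(u'Y)$ and drawing the other coordinates of $X$ independently.

Directions $v$ whose inner products lie in $[-1/2,1/2]$ thus give identified sets at a distance at least of order $\tau$ from one another. The Kullback–Leibler divergence of the sample from that with $\tau=0$ is at most $n\tau^2/4$. For large $d$, Fano's inequality gives $\mathcal R\gtrsim\sqrt{d/n}$. For fixed $d$, comparing $\tau=0$ with $\tau=n^{-1/2}$ gives $\mathcal R\gtrsim n^{-1/2}$.

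From now on we may assume that the claimed exponent is below $1/2$.

#### Step 2: a family of distributions

Write $y=(y_1,y_2)\in\mathbb R^p\times\mathbb R^{d-p}$ and $B^0x=(x,0)$. A *configuration* consists of numbers $w\in(0,1/2]$ and $\eta\in(0,1]$, and of $N\le n^2$ pairs $(x_k,u_k)\in[0,1]^p\times\mathbb R^{d-p}$. The $u_k$ have a common norm, at most one. For $k\ne l$, with $\Delta_x=|x_k-x_l|$ and $\Delta_u=|u_k-u_l|$, we require
$$\Delta_x^2+\Delta_u^2\ge\eta^2,\qquad2w\Delta_u^2\le\Delta_x^2. \tag{8}$$
These conditions imply $\Delta_x\ge h:=\eta\sqrt w$.

For each $k$, fix a unit vector $e_k\perp u_k$. Let $Q_k$ be a symmetric distribution on $u_k^\perp$ that is sub-Gaussian with an absolute constant. Put $a=L^{-2}$. Each of $X$ and $Y$ is an equal mixture of two components.

In the *background* component, $X$ is uniform on the $2p$ signed basis vectors multiplied by 8. The outcome is distributed as $(\xi X,\mathbf G)$, where $\xi=(1+|G|/\beta)/2$, $\mathbf G\sim\mathcal N(0,I)$, and the three variables are independent. Note that $\xi\ge1/2$ and $E(\xi)=1$.

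In the other component, a group $k$ and a sign $\sigma$ are drawn uniformly. Then $X=x_k+(1-w)ah\sigma\iota$, and
$$Y=\begin{cases}\big(x_k+ah\sigma\iota,\ -wu_k-\frac{aw\eta}{2(1-w)}\sigma e_k\big)&\text{with probability }1-w,\\[2pt] \big(x_k,\ (1-w)u_k+a\eta Z\big),\quad Z\sim Q_k,&\text{with probability }w.\end{cases}$$
We call observations of the second kind *outliers*. In group $k$, both $Y$ and $B^0X$ have mean $(x_k,0)$. Hence $E(Y)=B^0E(X)$.

The vector $X$ is bounded, and $Y$ is sub-Gaussian uniformly in $n$ and $d$. The background bounds $V(X)$ from below. It also gives the third part of Assumption 3, because $\xi$ is unbounded and one of the two blocks of any unit vector has norm at least $2^{-1/2}$. So Assumption 3 holds for the stated $(M,c)$.

Call $Q_k$ *compatible* if $Z\sim Q_k$ can be coupled with a uniform sign $\sigma$ so that $E(\sigma Z)=e_k/2$. Call it *$\gamma$-deficient* if some $v_k\perp u_k$ with $|v_k|\le2$ satisfies
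$$v_k'e_k/2-E|v_k'Z|\ge\gamma.$$

**Lemma 6.** *If all the $Q_k$ are compatible, then $B^0\in\mathcal B$. If at least $N/8$ of them are $\gamma$-deficient, with $\gamma\gtrsim1$, and if $h^2\ge1/n$, then $\mathrm{dist}(B^0,\mathcal B)\gtrsim h^2$.*

*Proof.* For the first claim, couple $X$ and $Y$ through the same component, group and sign, using the compatible coupling for the outliers. Then $E(\sigma Y|k)=((1-w)ah\iota,0)$, so $E(Y|k,\sigma)=B^0X$. In the background, $E((\xi X,\mathbf G)|X)=B^0X$ as well.

For the second claim, define
$$\ell_k(y)=x_k'y_1-|x_k|^2/2+u_k'y_2,\qquad s_k(y)=a\big[4h\,\iota'(y_1-x_k)+\eta\,v_k'y_2\big].$$
If $Q_k$ is not deficient, set $s_k=0$ and $v_k=0$ instead. Let $\psi(y)=L^2(|y_1|_\infty-3)$ and
$$\phi=\max\Big\{\psi,\ \max_k(\ell_k+|s_k|)\Big\}.$$
This function is convex and $L^2$-Lipschitz.

We first check that in group $k$ the maximum equals $\ell_k+|s_k|$. Let $y=(x_k+z_1,\tau u_k+z_2)$ and $l\ne k$. Using $|u_k|=|u_l|$ and $v_l\perp u_l$, we find
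$$\ell_k(y)-\ell_l(y)-|s_l(y)|\ge(\Delta_x^2+\tau\Delta_u^2)/2-\mathcal E,$$
where
$$\mathcal E=\Delta_x|z_1|+|(u_k-u_l)'z_2|+a\big\{4h(\Delta_x+|z_1|)+2\eta|\tau|\Delta_u+\eta|v_l'z_2|\big\}.$$

- For $B^0X$ and for non-outliers, $\tau\in\{0,-w\}$, $|z_1|\le ah$ and $|z_2|\le aw\eta$. By (8), the main term is at least $\Delta_x^2/4$, and $w\eta\Delta_u\le h\Delta_x\le\Delta_x^2$. Hence $\mathcal E\le14a\Delta_x^2$.
- For outliers, $\tau=1-w$, $z_1=0$ and $z_2=a\eta Z$. The main term is at least $(\Delta_x^2+\Delta_u^2)/4$. Outside an event of probability $O(Ne^{-L^2/C})$, we have $|(u_k-u_l)'Z|\le L\Delta_u$ and $|v_l'Z|\le L$ for all $l$. Then $\mathcal E\le8aL(\Delta_x^2+\Delta_u^2)$ by (8).

In both cases the main term dominates for large $n$. Moreover $|y_1|_\infty\le2$, so $\psi\le-L^2\le\ell_k$ at these points.

In the background, $|y_1|=|y_1|_\infty\ge4$, so $\psi\ge L^2|y_1|/4$. Outside an event of probability $O(Ne^{-L^2/C})$, every $\ell_k+|s_k|$ is at most $C(|y_1|+L)$, and so $\phi=\psi$. All functions involved are $O(L^2(1+|y|))$, and $E|Y|^2=O(n)$. By the Cauchy–Schwarz inequality, the exceptional events contribute $o(n^{-2})$ to $E\phi(Y)$.

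The function $\psi$ in the background, and $\ell_k$ in group $k$, have the same mean at $Y$ and at $B^0X$. In a deficient group,
$$E|s_k(B^0X)|=4a^2h^2(1-w),\qquad E|s_k(Y)|=a^2h^2\big[4(1-w)-v_k'e_k/2+E|v_k'Z|\big].$$
Therefore
$$E\phi(B^0X)-E\phi(Y)\ge a^2h^2\gamma/16-o(n^{-2}).$$
Any $B\in\mathcal B$ satisfies $E\phi(E(Y)+BX_0)\le E\phi(Y)$. Since $B^0X=E(Y)+B^0X_0$, the left-hand side of the last display is at most $L^2M\|B-B^0\|$. ∎

It now suffices to find a configuration and two priors on $(Q_k)_k$ with three properties:

- under the first prior, all the $Q_k$ are compatible;
- under the second, the deficiency condition of Lemma 6 holds with probability tending to one;
- the total variation distance between the two laws of the data tends to zero.

Indeed, any estimator $\widetilde{\mathcal B}$ yields a test between the priors based on $\mathrm{dist}(B^0,\widetilde{\mathcal B})$. This statistic differs from $\mathrm{dist}(B^0,\mathcal B)$ by at most $d_H(\widetilde{\mathcal B},\mathcal B)$. As the two error probabilities of any test sum to at least $1-o(1)$, we obtain $\mathcal R\gtrsim h^2$.

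Only the outliers depend on the $Q_k$. We condition on the component, group and kind of every observation, whose law is the same under both priors. The number $m_k$ of outliers in group $k$ is binomial with mean $nw/(2N)$.

#### Step 3: case (a)

Write $\mathbb R^{d-p}=\mathbb R^{d_1}\times\mathbb R\times\mathbb R^{d_2}$, with $d_1,d_2\ge d/3$. Let $q=\lceil(Ln/d)^{1/(p+2)}\rceil$, and let the $x_k$ be $N=q^p$ points of a grid of mesh $1/q$. Since $d\ge L^2$, we can take unit vectors $u_k$ in the first block at mutual distances at least one. Then (8) holds with $\eta=1$ and $w=1/(8q^2)$, and $h^2=w\gtrsim(d/n)^{2/(p+2)}$.

Let $e_k=(0,1,0)$ and $f(t)=(\cos(Lt)-e^{-L^2/2})/2$. This function is even, $|f|\le1$ and $Ef(G)=0$. Independently for each group, draw $v$ uniformly on the sphere of $\mathbb R^{d_2}$. Let $Q_k$ be the law of $Z=(0,\zeta,\Xi)$, defined as follows:

- $\zeta$ equals $-1,0,1$ with probabilities $1/4,1/2,1/4$;
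- given $\zeta=\pm1$, $\Xi\sim\mathcal N(-\zeta\beta v,I)$;
- given $\zeta=0$, $\Xi$ has density $1+\theta f(v'\Xi)$ with respect to $\mathcal N(0,I)$.

The first prior sets $\theta=0$ and the second $\theta=1$.

If $\theta=0$, take $\sigma=\zeta$ when $\zeta\ne0$, and $\sigma=\mathrm{sign}(v'\Xi)$ otherwise. Then $E(\sigma\zeta)=1/2$ and $E(\sigma\Xi)=-\beta v/2+\beta v/2=0$. So $Q_k$ is compatible.

If $\theta=1$, take $v_k=(0,1,v/L)$. Then
$$E|v_k'Z|=\frac12E\Big|1+\frac{G-\beta}L\Big|+\frac{\beta+E[|G|f(G)]}{2L}=\frac12+\frac{E[|G|f(G)]}{2L}+o(L^{-3}).$$
Two integrations by parts give $E[|G|\cos(LG)]=-(\beta+o(1))L^{-2}$. So every $Q_k$ is $\gamma$-deficient, with $\gamma\asymp L^{-3}$.

It remains to compare the laws of the data. As $E(m_k)\le d/(16L)$, Chernoff's bound shows that all the $m_k$ are at most $\overline m=d/\sqrt L$ with probability tending to one. Condition further on all the $\zeta_i$, and on the $\Xi_i$ with $\zeta_i\neq0$. Their law is the same under both priors, and the groups remain independent.

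In a given group, the posterior density of $v$ is proportional to $\exp(-\beta v'\Sigma)$, where $\Sigma=\sum_i\zeta_i\Xi_i$. It is therefore at most $e^{2|\Sigma|}$. By Gaussian concentration, $|\Sigma|\le\overline m+2\sqrt{\overline md}=o(d)$ in all groups, with probability at least $1-Ne^{-d/2}$.

The remaining $m\le\overline m$ vectors $\Xi_i$ of the group are i.i.d. standard normal under the first prior. The $\chi^2$ divergence of their law under the second prior from this one is $E(1+\Gamma)^m-1$, where
$$\Gamma=\int f(v'z)f(\widetilde v'z)\,d\mathcal N(0,I)(z)=\frac{e^{-L^2}}4\big(\cosh(L^2v'\widetilde v)-1\big)$$
and $v,\widetilde v$ are independent posterior draws. We have $0\le\Gamma\le1$, and $\Gamma\le e^{-L^2/2}$ if $|v'\widetilde v|\le1/2$. The divergence is thus at most
$$(1+e^{-L^2/2})^n-1+2^{\overline m+1}e^{2|\Sigma|-d/24}\le e^{-L^2/30}.$$
Summing the resulting total variation bounds over the $N\le n^2$ groups gives $o(1)$. This proves (a).

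#### Step 4: case (b)

Suppose that we have a configuration with $N\to\infty$ and $nw\le N$. Let $Z=\zeta e_k$, where $\zeta$ takes each of the values $\pm1$ with probability $(1+\theta_k)/4$ and is zero otherwise. If $\theta_k\ge0$, the coupling with $E(\sigma|\zeta)=\zeta/(1+\theta_k)$ shows that $Q_k$ is compatible. If $\theta_k<0$, then $Q_k$ is $|\theta_k|/2$-deficient, with $v_k=e_k$.

Let $K=\lceil L\rceil$. By the extremal property of the Chebyshev polynomial $T_K$, any polynomial $P$ of degree at most $K$ satisfies
$$|P(-K^{-2})|\le T_K(1+2K^{-2})\max_{[0,1]}|P|\le\cosh(2)\max_{[0,1]}|P|.$$
By the Hahn–Banach and Riesz theorems, some signed measure $\Lambda$ on $[0,1]$, of total variation at most 4, satisfies $\Lambda P=P(-K^{-2})$ for all such $P$. The measures $\Lambda^+$ and $\Lambda^-+\delta_{-1/K^2}$ therefore have the same mass and the same first $K$ moments. Normalize them, and draw the $\theta_k$ independently from the first or from the second.

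Under the first prior, all groups are compatible. Under the second, each group is $(2K^2)^{-1}$-deficient with probability at least $1/4$, so the law of large numbers gives the deficiency condition. The likelihood of group $k$ is a polynomial in $\theta_k$ of degree $m_k$. The two conditional laws of the data thus coincide unless some $m_k$ exceeds $K$. This event has probability at most $N/K!\to0$.

It remains to construct the configurations. For any $d>p$, take $u_k=0$, $w=1/2$, and a grid of $N=q^p$ points with mesh $\eta=1/q$, where $q=\lceil n^{1/p}\rceil$. This gives $h^2\asymp n^{-2/p}$, which proves the last statement of (b).

Now let $d\ge2p+1$, so that $m:=d-p-1\ge p$. For an integer $q$, let $s=\lfloor q^{m/p-1}\rfloor$ and $[q]=\{0,\dots,q-1\}$. Fix an injection $J:[s]^p\to[q]^{m-p}$. For $k=(i,j,l)\in[q]^p\times[s]^p\times[q]^p$, set
$$x_k=\frac iq+\frac j{2qs}+\frac l{4q^2s},\qquad U_k=\frac{(l,J(j))}q,\qquad u_k=\frac{(1,U_k)}{|(1,U_k)|}.$$
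On $[0,1]^m$, the map $U\mapsto(1,U)/|(1,U)|$ is 1-Lipschitz and has a Lipschitz inverse.

Consider two distinct indices. If their $i$ differ, then $\Delta_x\ge1/(2q)$. Otherwise their $U_k$ are at least $1/q$ apart. The first part of (8) thus holds with $\eta\asymp1/q$.

If their $(i,j)$ differ, then $\Delta_x\ge1/(4qs)$ while $\Delta_u\le2$. Otherwise $\Delta_u\le4qs\Delta_x$. The second part of (8) thus holds with $w=1/(128q^2s^2)\asymp q^{-2m/p}$.

Here $N=(q^2s)^p\asymp q^{d-1}$. Since $\kappa=\kappa(p,d)=p+2m/(d-1)$, we get
$$N/w\asymp q^{(d-1)\kappa/p},\qquad h^2=w\eta^2\asymp q^{-2(d-1)/p}.$$
The smallest $q$ with $nw\le N$ therefore gives $h^2\asymp n^{-2/\kappa}$. ∎

### A.6 Theorem 3

Translate $X$ and $Y$ by their means, so that the candidate becomes $A(x)=a+Bx$. The objective in the first step of the test is at most $W_n(\max_j\ell_j)$. It is at least $D_n(a,B)$ when the $\ell_j$ are tangents of a maximizer of $W_n$. At a solution, $\max_j\ell_j$ therefore maximizes $W_n$, and $\ell_j$ is its tangent at the $j$-th fitted value. So $\widetilde\phi$ is an $r_n$-pruning, as in Lemma 4.

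Condition on the first halves. Then $T$ has mean $W(\widetilde\phi)$ and variance $\sigma^2/n$, say. We have $|\widetilde\phi(Y_0)-\widetilde\phi(0)|\le\max_{j\le n}|g_j'Y_0|$, and $BX_0$ is bounded. The centered summands of $T$ thus have fourth moments $O(L^2)$.

*Point 1.* If $(b,B)\in\Theta$, then $W(\widetilde\phi)\le0$. When $\sigma\ge L^{-2}$, the Berry–Esseen error for $T$ is $\lesssim n^{-1/2}$, and $\widehat\sigma/\sigma\to1$ uniformly in probability by Chebyshev's inequality. The rejection probability is then at most $\alpha+o(1)$. When $\sigma<L^{-2}$, Chebyshev's inequality bounds it by $\sigma^2L^2/z_{1-\alpha}^2=o(1)$.

*Point 2.* Linear test functions give $D(a,B)\ge|a|$, and the Lipschitz property gives $D(a,B)\ge D(0,B)-|a|$. Lemma 5 and $0\in\mathcal B$ give $\mathrm{dist}(B,\mathcal B)\le4M^2D(0,B)/c$. Hence
$$|a|+\mathrm{dist}(B,\mathcal B)\le(1+8M^2/c)\,D(a,B).$$
For $C$ large enough, Lemma 4 then yields $W(\widetilde\phi)\ge L^2r_n\ge L^2n^{-1/2}$ with probability tending to one. Both $\sqrt n\,(T-W(\widetilde\phi))$ and $\widehat\sigma$ are $O_P(\sqrt L)$, uniformly. The test therefore rejects with probability tending to one. ∎
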